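\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{From marginal cost to monopoly: a sharp threshold in a Bertrand game
with close substitutes and random adjustment speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the long-run market price of a dynamic Bertrand game with CES market shares as the products become perfect substitutes. There are $n\ge2$ identical firms, which never price below marginal cost and follow the gradients of their own profits. Their adjustment speeds are i.i.d.\ with mean $k$, and have a continuous positive density on a compact interval starting at zero. Demand either comes from a CES utility, or has a nondecreasing elasticity and a finite monopoly price, in which case $k$ obeys a fixed upper bound. Let $\beta\to\infty$ be the exponent of the market shares. For any distinct initial prices between the marginal cost and the monopoly price, we prove that the outcome is decided by $\Lambda=\lim \log\beta/(\beta k^2)$. The market price in a typical period tends to the marginal cost if $\Lambda=\infty$, and to the monopoly price if $\Lambda=0$. In between, it has an explicit limit distribution, which depends neither on the number of firms nor on the shape of the noise. In particular, at any fixed admissible speed, the long-run joint profit tends to the monopoly profit while the Nash profit tends to zero. Thus, for these myopic and memoryless firms, the Bertrand paradox is reversed.
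\end{abstract}

\section{Introduction}

Bertrand \cite{Bertrand} argued that two sellers of the same good are enough to bring its price down to the marginal cost. Product differentiation is a standard way out of this paradox, and margins are accordingly expected to vanish as goods become closer substitutes. This expectation presupposes that firms reach the equilibrium. For boundedly rational firms that follow their marginal profits, Zhang et al.\ \cite{Zhang} studied the stability of the equilibrium under a linear demand, and Fanti and Gori \cite{Fanti} found that higher substitutability may destroy it. Ahmed et al.\ \cite{Ahmed} introduced the corresponding duopoly with a CES utility and simulated it.

Our starting point is the work of Li and Li \cite{LiLi}, who derived exact stability conditions for the CES duopoly at the substitutability degrees $\alpha=1/2$ and $\alpha=1/3$. They drew two economic conclusions. Closer substitutes destabilize the equilibrium, possibly through a price war. Moreover, with equal costs, closer substitutes lower the equilibrium prices and profits. The first conclusion puts the relevance of the second in question: at a given adjustment speed, the equilibrium is unstable once $\alpha$ is near $1$. Which prices do consumers pay then? For quantity competition, it is known that gradient adjustment can be chaotic (Cheung et al.\ \cite{Cheung}) and that firms may gain from chaotic fluctuations (Nonaka \cite{Nonaka}), but such results do not identify a long-run price.

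The same question is central to the study of pricing algorithms, where Calvano et al.\ \cite{Calvano} observed high prices in simulations of Q-learning. Nadav and Piliouras \cite{Nadav} and Maiti et al.\ \cite{Maiti} showed that there exist no-regret learners that sustain high Bertrand prices, although the attainable profit decays exponentially in the number of firms \cite{Maiti}. Nisan and Zerah \cite{Nisan} obtained such an existence result for a logit duopoly. On the other hand, competitive outcomes on finite price grids were proved for mean-based learners by Bichler et al.\ \cite{Bichler}, for domination-avoiding learners in \cite{Nisan}, and for gradient ascent over mixed strategies by Ahunbay and Bichler \cite{Ahunbay}. In the model of Ashkenazi-Golan et al.\ \cite{AG}, gradient learning rates affect profits during the transition, but the final price is competitive.

In this paper, we find the long-run price in the limit $\beta=\alpha/(1-\alpha)\to\infty$. We allow any number of identical firms and a class of demands containing that of \cite{Ahmed,LiLi}. We change the adjustment rule of these papers in two respects: prices are not cut below the marginal cost $c$, and the speeds fluctuate randomly around their mean $k$, with a variance that may be arbitrarily small. Let $\pi(p)$ be the profit of a monopolist charging $p$, and let $\Lambda=\lim\log\beta/(\beta k^2)$. Under Assumptions \ref{as:demand} and \ref{as:speed} below, the lowest price in a typical period of a long horizon
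\begin{itemize}
\item tends to the monopoly price if $\Lambda=0$, which includes every fixed $k$ (Theorem \ref{thm:mon});
\item tends to $c$ if $\Lambda=\infty$ (Theorem \ref{thm:comp});
\item has, if $0<\Lambda<\infty$, a limit density proportional to
$\frac1{\pi'(p)}\exp\bigl(-\Lambda\int_c^p x\,\pi'(x)^{-2}dx\bigr)$ (Theorem \ref{thm:crit}).
\end{itemize}
The results hold from all distinct initial prices between $c$ and the monopoly price. They concern one given rule rather than the existence of suitable learners, and the limit does not change as firms are added. To our knowledge, the threshold and the limit distribution are new.

The mechanism is as follows. When goods are close substitutes, the cheapest firm serves almost the whole market and loses almost nobody to its rivals by a marginal price increase. It therefore moves like a monopolist, for a reason reminiscent of Diamond \cite{Diamond}. Competition is felt only when two prices differ by $O(\log\beta/\beta)$, and a step of order $k$ usually jumps over this window. So the firms leapfrog upward. A landing well inside the window sends two prices down to $c$. Such a price war has probability of order $\log\beta/(\beta k)$ per period, whereas the climb takes about $1/k$ periods. The product of these two numbers is $\Lambda$. To make this rigorous, we apply the classical drift method (see, e.g., \cite{MT}) to functions that count close pairs and triples of prices.

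The paper proceeds as follows. Section 2 presents the model and Section 3 collects basic estimates. Sections 4, 5, and 6 treat the three ranges of $\Lambda$. Section 7 derives the consequences for profits, and Section 8 concludes.

\section{Model}

There are $n\ge2$ firms with a common marginal cost $c>0$. At prices $p_1,\dots,p_n$, firm $i$ sells
$$q_i=s_iD(p_i),\qquad s_i=\frac{p_i^{-\beta}}{p_1^{-\beta}+\dots+p_n^{-\beta}}.$$
That is, a share $s_i$ of the consumers choose firm $i$, and each of them buys $D(p_i)$ units. The profit of firm $i$ is $\Pi_i=s_i\pi(p_i)$, where $\pi(p)=(p-c)D(p)$.

\begin{assumption}\label{as:demand}
One of the following holds.
\begin{itemize}
\item[(A)] $D(p)=1/p$. In this case, we put $\bar p=\infty$.
\item[(B)] For some finite $\bar p>c$, the function $D$ is positive and $C^2$ on $[c,\bar p]$, its elasticity $\mathcal E=-pD'/D$ is nonnegative and nondecreasing there, $\pi'>0$ on $[c,\bar p)$, and $\pi'(\bar p)=0$.
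\end{itemize}
\end{assumption}

Case (A) is the demand generated by the utility $\sum_i q_i^\alpha$ and a unit budget, with $\beta=\alpha/(1-\alpha)$. For $n=2$, it is the market of \cite{Ahmed,LiLi}. Case (B) covers linear demands, exponential demands, and constant elasticities greater than one. We call $\bar p$ the monopoly price, and write $I=[c,\bar p)$ and $\bar\pi=\sup_I\pi$. In case (A), $\bar\pi=1$ is the entire budget.

Put $v=\pi'$, $w(p)=\pi(p)/p$, and $\kappa=w/v$. The marginal profit is
\begin{equation}\label{eq:g}
g_i=\frac{\partial\Pi_i}{\partial p_i}=s_iv(p_i)(1-y_i),\qquad y_i=\beta(1-s_i)\kappa(p_i),
\end{equation}
and prices evolve according to
\begin{equation}\label{eq:map}
p_i(t+1)=\max\bigl\{c,\ p_i(t)+k\,\xi_i(t)\,g_i(p(t))\bigr\},\qquad i=1,\dots,n.
\end{equation}

\begin{assumption}\label{as:speed}
The $\xi_i(t)$ are i.i.d.\ with mean $1$. Their density $f$ is continuous and positive on $[0,b]$ and zero elsewhere. We have $0<k\le k_0$, where $k_0$ is an arbitrary constant in case (A) and $k_0b\max_{[c,\bar p]}|\pi''|\le1/2$ in case (B). The initial prices are fixed, pairwise distinct points of $I$.
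\end{assumption}

\begin{remark}
The rule in \cite{Ahmed,LiLi} has constant speeds and no floor. Without a floor, nearly equal prices above $c$ are followed by negative prices when $k\beta$ is large. With a floor and equal constant speeds, firms that reach the floor together never separate. The factor $\xi_i(t)$ can also be read as a shock to the demand of firm $i$, which then follows its realized marginal profit.
\end{remark}

Since $v=D\cdot(1-\mathcal E\,(p-c)/p)$, the function $v$ is positive and nonincreasing on $I$, and $v\le D$. Moreover, $v$ is Lipschitz and $w$ is bounded. From $1/\kappa=p/(p-c)-\mathcal E$, we get $\kappa'\ge c\kappa^2/(p-c)^2\ge c/\bar p^{\,2}$ in case (B), while $\kappa=(p-c)/c$ in case (A). Hence $\kappa(c)=0$ and $\inf\kappa'>0$ in both cases. As $g_i\le v(p_i)$, the bound on $k$ keeps all prices in $I$.

The number $y_i$ increases with $p_i$, and $y_j>y_i$ whenever $p_j>p_i$. So the game on $I^n$ has a unique pure Nash equilibrium, where all firms charge the solution $p^*$ of $\beta(1-1/n)\kappa(p^*)=1$. It is a fixed point of \eqref{eq:map}, and $p^*-c=O(1/\beta)$.

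We call $P(t)=\min_ip_i(t)$ the \emph{market price}. We keep $n,c,D,f,k_0$ and the initial prices fixed, and let $k$ and a horizon $T$ depend on $\beta$ in any way such that
\begin{equation}\label{eq:regime}
\beta\to\infty,\qquad kT\to\infty,\qquad \Lambda_\beta\equiv\frac{\log\beta}{\beta k^2}\to\Lambda\in[0,\infty].
\end{equation}
Our object is $P(\tau)$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the speeds. There is no upper bound on $T$, so the results also apply when $T\to\infty$ first.

\section{Basic Estimates}

Below, $C$ and $\gamma$ denote positive constants that depend only on the fixed data and may change from line to line. Subscripts indicate further dependence. All statements are meant for large $\beta$. The symbols $o$ and $O$ refer to the limit \eqref{eq:regime} with all auxiliary parameters fixed.

In each period, we relabel the firms so that $p_1\le\dots\le p_n$. Then $s_1\ge1/n$ and $s_2\le1-s_1\le ns_2$. A prime on a state variable denotes its value for the same firm in the next period. For a symmetric function $V$ of the prices, $\Delta V=V(p')-V(p)$. When a state is given, $\E$ and $\Pr$ refer to the speeds of that period. We write
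$$u(p)=\int_c^p\frac{dx}{v(x)},\quad u_i=u(p_i),\quad d=p_2-p_1,\quad\delta=\frac{\log\beta}{\beta},\quad z=\frac{\log(p_2/p_1)}{\delta}.$$
The function $u$ is a convex increasing bijection from $I$ to $[0,\infty)$. Note that $s_2/s_1=\beta^{-z}$ and $\delta=\Lambda_\beta k^2$.

\begin{definition}
Firm $j$ is \emph{active} if $\log(p_j/p_1)\le4\delta$. A state is \emph{free} if only firm $1$ is active, and is a \emph{contact} otherwise.
\end{definition}

For a quantity $U$ observed in each period, $\av U$ denotes the expectation of its average over the periods $0,\dots,T-1$. For an event $A$, we write $\av{U;A}=\av{U1_A}$ and call $\av A=\av{1_A}$ its \emph{frequency}. Since the sum of $\Delta V$ telescopes and $1/T=o(k)$,
\begin{equation}\label{eq:drift}
\av{\Delta V}\ge-o(k)\ \text{ if } V\ge0\text{ and }V(p(0))=O(1),\qquad
\av{\Delta V}=o(k)\ \text{ if } V=O(1).
\end{equation}

\begin{lemma}\label{lem:basic}
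The following hold along the orbit.
\begin{enumerate}
\item[(a)] $v(p_i)\ge\gamma/\beta$ and $u_i'-u_i\le Ck$ for all $i$.
\item[(b)] If $j$ is inactive, then $|g_j|\le C\beta^{-3}$ and $|u_j'-u_j|\le Ck\beta^{-2}$. In a free state, $y_1=O(\beta^{-2})$ and $g_1=(1+O(\beta^{-2}))v(p_1)$.
\item[(c)] For $0\le X<Y$, the event that $u_i\ge Y$ and $u_i'\le X$ for some $i$ has frequency at most $Ck/(Y-X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assumption \ref{as:speed} gives $v(p+kbv(p))\ge\gamma v(p)$. Hence $v(p_i')\ge\gamma v(p_i)$ and $u_i'-u_i\le Ck$. Fix $x\in(c,\bar p)$, and suppose that $p_i'>p_n$. If $p_i\le x$, then $v(p_i')\ge\gamma$. Otherwise, $y_i<1$ gives $1-s_i\le C/\beta$, so $i=1$ and $d\ge c/\beta$. Then $kbv(p_1)\ge c/\beta$, and $v(p_1')\ge\gamma/\beta$. This proves (a) by induction. Part (b) follows from (a) and \eqref{eq:g}, because inactive firms have $s_j\le\beta^{-4}$. Finally, \eqref{eq:drift} with $V=\sum u_i$ gives $\av{\sum(u_i-u_i')_+}\le Ck$, which implies (c).
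\end{proof}

The next lemma shows that one of the two cheapest firms moves appreciably, unless their prices are very close to each other and to $c$. Put $G=\max\{|g_1|,|g_2|\}$.

\begin{lemma}\label{lem:move}
We have $G\ge\gamma v(p_2)\min\{1,\beta d\}$. If $p_1\ge c+C/\beta$, then $G\ge\gamma v(p_2)$.
\end{lemma}

\begin{proof}
If $|1-y_1|>1/2$, then $|g_1|\ge v(p_1)/(2n)$. So let $1/2\le y_1\le3/2$. By \eqref{eq:g},
$$\frac{2G}{v(p_2)}\ge s_2(y_2-y_1)=\beta s_2(1-s_2)\bigl(\kappa(p_2)-\kappa(p_1)\bigr)+\beta s_2(s_1-s_2)\kappa(p_1).$$
If $s_2\le s_1/2$, the last term is at least $y_1/(2n^2)$. Otherwise $s_2>1/(2n)$. Then the first term is at least $\gamma\beta d$, and $y_1\le3/2$ forces $p_1<c+C/\beta$.
\end{proof}

For two firms $i,j$, define
$$Z_{ij}=p_i-p_j+kg_i\xi_i-kg_j\xi_j,\qquad M_{ij}=\max\{|p_i-p_j|,\ k|g_i|,\ k|g_j|\}.$$
If $p_i',p_j'>c$, then $p_i'-p_j'=Z_{ij}$. Provided that $M_{ij}>0$, we have
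\begin{equation}\label{eq:anti}
\Pr(|Z_{ij}|\le r)\le Cr/M_{ij}\quad(r>0),\qquad \E\log_+(M_{ij}/|Z_{ij}|)\le C.
\end{equation}
Indeed, if $k|g_i|$ or $k|g_j|$ is at least $M_{ij}/(4b)$, the first bound holds because $f$ is bounded. Otherwise, $|Z_{ij}|\ge M_{ij}/2$ surely. The second bound follows by integrating the first. A firm charging $c$ has $g_i\ge v(c)/n$. By induction, almost surely all $M_{ij}$ are positive and no two prices above $c$ ever coincide.

\begin{lemma}\label{lem:log}
For $0<r<1$, we have $\av{p_1>c,\ d\le rk\min\{G,v(p_1)\}}\le C/\log(1/r)$.
\end{lemma}

\begin{proof}
Let $\omega_{ij}=\log_+\bigl(kv(p_i\wedge p_j)/|p_i-p_j|\bigr)$ if $p_i,p_j>c$, and $\omega_{ij}=0$ otherwise. Since $v(p_i'\wedge p_j')\le v(p_i\wedge p_j)+CM_{ij}$, inequality \eqref{eq:anti} gives
$$\E\,\omega_{ij}'\le\log_+\bigl(kv(p_i\wedge p_j)/M_{ij}\bigr)+C\le\omega_{ij}+C.$$
The last step uses $M_{ij}\ge|p_i-p_j|$, or $M_{ij}\ge kv(c)/n$ if one of the prices is $c$. On the event in the lemma, $M_{12}\ge kG$ gives the better bound $\E\,\omega_{12}'\le\omega_{12}-\log(1/r)+C$. Now apply \eqref{eq:drift} to $V=\sum_{i<j}\omega_{ij}$.
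\end{proof}

We also need a bounded version of $\omega_{ij}$. Given $r_0>0$ and $L\ge1$, put
\begin{equation}\label{eq:chi}
r_1=e^Lr_0,\qquad\chi_L(x)=\min\{1,\ L^{-1}\log_+(r_1/x)\}.
\end{equation}
This function equals $1$ on $[0,r_0]$, vanishes beyond $r_1$, and has Lipschitz constant at most $1/r_0$.

\begin{lemma}\label{lem:bump}
Let $\theta:I\to[0,1]$ be Lipschitz with $\theta(c)=0$. For a group of two or three firms, let $\ell$ be its lowest price, $\varsigma$ its highest price minus $\ell$, and $M$ the largest $M_{ij}$ in the group. Then $W=\theta(\ell)\chi_L(\varsigma)$ satisfies
$$\E W'\le\theta(\ell)\min\{\chi_L(\varsigma)+C/L,\ Cr_1/M\}+Cr_1\Lip(\theta).$$
\end{lemma}

\begin{proof}
Let $Z=Z_{ij}$ for a pair with $M_{ij}=M$. If $W'\ne0$, all new prices of the group exceed $c$, so $\varsigma'\ge|Z|$. Hence $W'\le(\theta(\ell)+bM\Lip(\theta))\chi_L(|Z|)$. By \eqref{eq:anti}, $\E\chi_L(|Z|)$ is at most $Cr_1/M$, and also at most $\chi_L(M)+C/L\le\chi_L(\varsigma)+C/L$.
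\end{proof}

In all our sums over pairs or triples that use such cutoffs, each term has Lipschitz constant $O(\beta)$. By Lemma \ref{lem:basic}(b), terms involving only inactive firms change by $o(k)$ per period. We will use this without further comment.

\section{$\Lambda=0$}

In this section, we only suppose that $\Lambda<\infty$ until the final theorem, since the estimates are needed again in Section 6. Then $\delta/k=\sqrt{\Lambda_\beta\delta}\to0$ and $k\beta\to\infty$. We first show that the orbit lingers neither near the equilibrium nor at the floor.

\begin{lemma}\label{lem:ties}
Let $\Lambda<\infty$ and $x<\bar p$. Then $\lim_{r\to0}\limsup\av{p_1\le x,\ d\le rk}=0$. In particular, contacts with $p_1\le x$ have frequency $o(1)$.
\end{lemma}

\begin{proof}
If $c<p_1\le x$ and $d\le rk$ with $r$ small, Lemma \ref{lem:move} gives
$$\frac{d}{k\min\{G,v(p_1)\}}\le C_x\max\Bigl\{r,\frac1{k\beta}\Bigr\}.$$
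A contact with $p_1\le x$ has $d\le5x\delta=o(k)$. Thus Lemma \ref{lem:log} proves both claims for states with $p_1>c$, and it remains to show that $\av{p_1=c}\to0$.

Let $V=\sum\chi(p_i)$, where $\chi$ equals $1$ up to $c+5c\delta$, vanishes from $c+6c\delta$ on, and is linear in between. Inactive firms change $V$ by $o(1)$. If $p_1=c$, all active firms have $\chi=1$, and $\chi(p_1')=0$ with probability $1-O(\delta/k)$. So $\E\Delta V\le-1+o(1)$. In any other free state, $p_1$ rises and $\Delta V\le o(1)$. Contacts with $c<p_1\le x$ have frequency $o(1)$. By Lemma \ref{lem:basic}(c), the event $\{p_1>x,\Delta V>0\}$ has frequency at most $C/u(x)$. Therefore \eqref{eq:drift} gives $\limsup\av{p_1=c}\le C/u(x)$, and we let $x\to\bar p$.
\end{proof}

\begin{lemma}\label{lem:contact}
Let $\Lambda<\infty$ and $x<\bar p$. Contacts with $c+k\le p_1\le x$ have frequency at most $(C_x\Lambda+o(1))k$.
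\end{lemma}

\begin{proof}
We may assume $c+k\le x$. Fix $\tilde x\in(x,\bar p)$. Choose $\theta$ equal to $1$ on $[c+k,x]$ and to $0$ outside $(c+k/2,\tilde x)$, with $\Lip(\theta)\le C_x/k$. Take $r_0=5\tilde x\delta$ in \eqref{eq:chi}, and let $V$ be the sum over all pairs of the terms $W$ of Lemma \ref{lem:bump}.

In a free state with $\theta(p_1)>0$, every pair containing firm $1$ has $M\ge\gamma_xk$. So $\E\Delta V\le C_xr_1/k+o(k)$ in all free states.

In a contact, a pair with an active member has $\theta(\ell)\le\theta(p_1)+C_x\delta/k$. Its expected increase is thus at most $C\theta(p_1)/L+C_xr_1/k$. The pair $\{1,2\}$ has $W=\theta(p_1)$. If this is positive, then $M_{12}\ge\gamma_xk$ by Lemma \ref{lem:move}. So this pair always has $\E W'\le C_xr_1/k$. Taking $L$ to be a large constant, we obtain in every state
$$\E\Delta V\le-\tfrac12\theta(p_1)1_{\rm contact}+C_x\delta/k+o(k).$$
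As $\delta/k=\Lambda_\beta k$, the claim follows from \eqref{eq:drift}.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\Lambda<\infty$ and $0<X<Y$, and suppose that $k\le X$ for large $\beta$. Then
$$\limsup\av{u_1\le X/2}\le CX\Bigl(C_Y\Lambda+\frac1{Y-X}\Bigr).$$
\end{proposition}

\begin{proof}
By \eqref{eq:drift}, the total gains and the total losses of the numbers $\min\{u_i,X\}$ have the same average, up to $o(k)$. In a free state with $u_1\le X/2$, convexity of $u$ shows that firm $1$ gains at least $\frac k2\min\{\xi_1,1\}$. By Lemma \ref{lem:ties}, the average gain is at least $\gamma k\av{u_1\le X/2}-o(k)$.

Inactive firms lose $o(k)$, and active firms lose only in contacts. Contacts with $u_1\le Y$ and $p_1<c+k$ have frequency $o(1)$ and cause a loss of at most $C_Yk$. Any other contact causes a loss of at most $nX$. Those with $u_1\le Y$ have frequency at most $(C_Y\Lambda+o(1))k$ by Lemma \ref{lem:contact}. Those with $u_1>Y$ cause a loss with frequency at most $Ck/(Y-X)$ by Lemma \ref{lem:basic}(c). Dividing by $k$ completes the proof.
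\end{proof}

If $\Lambda=0$, we take any $X\ge k_0$ and let $Y\to\infty$. This proves the following theorem.

\begin{theorem}\label{thm:mon}
Let Assumptions \ref{as:demand} and \ref{as:speed} hold, and let $\Lambda=0$ in \eqref{eq:regime}. Then $\Pr(P(\tau)\le x)\to0$ for every $x<\bar p$. In particular, for every fixed $k\in(0,k_0]$, the market price tends to the monopoly price in probability.
\end{theorem}

\section{$\Lambda=\infty$}

We now bound prices from above, supposing only that $\Lambda>0$. In this case, $k\to0$. The idea is to offset the gain from each overtaking against the expected loss from the price war that it may trigger.

\begin{proposition}\label{prop:upper}
If $\Lambda=\infty$, then $\av{\min\{u_1,1\}}\to0$. If $0<\Lambda<\infty$, then $\limsup\av{u_1>Y}\to0$ as $Y\to\infty$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1]$ and $X\ge1$. The constants below do not depend on them. Put
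$$m(u)=\min\Bigl\{\frac{(u-\eta)_+}{X},1\Bigr\},\qquad\phi(p)=\int_0^{u(p)}m,\qquad V=N\sum_{j\ge2}\phi(p_j)-\phi(p_1)\ge0,$$
where $N$ is a large constant. Extended by zero below $c$, the function $\phi$ is convex and nondecreasing, with $\phi'=m(u)/v$. Hence $H(a)=\phi(p_1)-\phi(p_1-a)$ is concave and nondecreasing on $[0,\infty)$, $H(0)=0$, and $\phi(p_2)-\phi(p_2-a)\ge H(a)$. Write $m_1=m(u_1)$. Since $v$ is Lipschitz and $k\to0$, it stays within a factor $2$ of $v(p_1)$ at distance $O(kv(p_1))$ from $p_1$. Therefore
\begin{equation}\label{eq:H}
H(kv(p_1))\ge k(m_1-k)/2.
\end{equation}

\emph{Step 1: the drift of $V$.} If $u_1\le\eta$, then $\phi(p_1)=0$. Every firm that raises its price has $u_j\le\eta$, since $y_j<1$ implies $\kappa(p_j)<2/\beta$ for $j\ge2$. So $\Delta V\le Ck^2$.

Now let $u_1>\eta$ and $B=\beta s_2w(p_1)$. For $j\ge2$, we have $y_j\ge2$ and hence $g_j<0$. As $pw'(p)/w(p)$ is bounded on $\{u\ge\eta\}$, active firms have $w(p_j)/w(p_1)\to1$ uniformly. Thus
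\begin{equation}\label{eq:B}
B\le y_1v(p_1)\le nB,\qquad|g_j|\le2B+C\beta^{-3}\ \ (j\ge2),\qquad|g_2|\ge B/5\ \text{ in a contact}.
\end{equation}

Suppose that $y_1\ge2$. The state is a contact, $B\ge2v(p_1)/n\ge\gamma/\beta$, and $g_1\le-B/(2n)$. All prices fall. The lowest price falls by at most $CkB$. The second lowest falls by at least $\gamma kB\min\{\xi_1,\xi_2\}$ or reaches $c$. By concavity of $H$ and \eqref{eq:H}, for $N$ large,
$$\E\Delta V\le-(\gamma N-C)H(kB)\le-H(kB)-\gamma km_1+Ck^2.$$

Suppose that $y_1<2$. Then $|g_i|\le Cv(p_1)$ for all $i$. With $\Delta\phi_i=\phi(p_i')-\phi(p_i)$,
$$\Delta V=N\sum_{j\ge2}\Delta\phi_j-\Delta\phi_1+(N+1)\bigl(\phi(p_1')-\phi(\min_ip_i')\bigr),$$
where $\Delta\phi_j\le0$ for $j\ge2$. If $y_1\le1/2$, then $\E\Delta\phi_1\ge km_1/(2n)$. If $y_1>1/2$, the state is a contact, and \eqref{eq:H}, \eqref{eq:B} give $\E\Delta\phi_2\le-\gamma km_1+Ck^2$, while $\E\Delta\phi_1\ge-km_1$. The last term of $\Delta V$ vanishes unless
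$$F\equiv p_1'-\min_{j\ge2}p_j'>0.$$
It is at most $Ck(m_1+k)$, because both of its arguments are within $Ckv(p_1)$ of $p_1$. So, for $N$ large, $\E\Delta V\le-\gamma km_1+Ckm_1\Pr(F>0)+Ck^2$. Combining the cases with \eqref{eq:drift}, we get
\begin{equation}\label{eq:main}
\gamma\av{m_1}+\frac1k\av{H(kB);\,u_1>\eta,\,y_1\ge2}\le C\av{m_1;\,u_1>\eta,\,y_1<2,\,F>0}+o(1).
\end{equation}

\emph{Step 2: overtaking produces near ties.} Fix $A>0$ and a small $r>0$. On the right side of \eqref{eq:main}, states with $u_1\le\eta+2A$ contribute at most $CA/X$. States with $d\le rkv(p_1)$ have $v(p_2)\ge v(p_1)/2$, so they contribute at most $C/\log(1/r)$ by Lemmas \ref{lem:move} and \ref{lem:log}.

Consider any remaining state. As a function of $\xi\in[0,b]^n$, $F$ has Lipschitz constant at most $Ckv(p_1)$, and $F(0)=-d<-rkv(p_1)$. Put
$$\Omega=\{\xi\in[0,b]^n:-p_1\delta/3\le F(\xi)\le0\},\qquad\rho(p)=\min\Bigl\{1,\frac{p\delta}{kv(p)}\Bigr\}.$$
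If $F(\xi)>0$, the first zero $t_0$ of $t\mapsto F(t\xi)$ lies in $[\gamma r,1]$. So $t\xi\in\Omega$ for all $t$ in a subinterval of $[t_0/2,t_0]$ of length at least $\gamma r\rho(p_1)$. Since $\vol\{\xi:t\xi\in\Omega\}=t^{-n}\vol\Omega$, Fubini's theorem and the two-sided bounds on $f$ yield
$$\Pr(F>0)\le C_r\Pr(\Omega)/\rho(p_1).$$
On $\Omega$, firm $1$ remains cheapest and moves by $O(kv(p_1))$. So the next state has $z\le1/2$ and $u_1\ge\eta+A$, and $m_1/\rho(p_1)$ changes by a bounded factor. Shifting time by one period costs $O((1+k/\delta)/T)=o(1)$, because $k/(\delta T)=1/(\Lambda_\beta kT)$. The remaining states therefore contribute at most
\begin{equation}\label{eq:rest}
C_r\av{m_1/\rho(p_1);\ z\le1/2,\ u_1\ge\eta+A}+o(1).
\end{equation}

\emph{Step 3: near ties produce large losses.} A state counted in \eqref{eq:rest} has $B\ge\sqrt\beta\,w(p_1)/n$, and hence $y_1\ge2$. By concavity, $H(kB)\ge\min\{1,kB/(p_1-c)\}\phi(p_1)$. Also, $\phi(p_1)\ge m_1(u_1-\eta)/2$. Put $\sigma=D(p_1)/p_1=w(p_1)/(p_1-c)$. Using $v\le D$, we find
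\begin{align*}
\frac{H(kB)/k}{m_1/\rho(p_1)}&\ge\gamma\,\frac{u_1-\eta}{k}\min\{1,k\sqrt\beta\,\sigma\}\min\Bigl\{1,\frac{\delta}{k\sigma}\Bigr\}\\
&=\gamma(u_1-\eta)\min\Bigl\{\frac1k,\ \sqrt\beta\,\sigma,\ \frac{\Lambda_\beta}{\sigma},\ \sqrt{\Lambda_\beta\log\beta}\Bigr\}.
\end{align*}
Here $\sigma\le C$, and $(u_1-\eta)\sigma$ is bounded away from zero on $\{u_1\ge\eta+A\}$. This is clear in case (B), and in case (A) it follows from $u_1=(p_1^3-c^3)/(3c)$ and $\sigma=p_1^{-2}$. So the infimum of the ratio over these states has lower limit at least $\gamma A\Lambda$. If $A\Lambda$ exceeds a constant depending only on $r$, the second term of \eqref{eq:main} absorbs \eqref{eq:rest}, and
$$\limsup\av{m_1}\le C\Bigl(\frac AX+\frac1{\log(1/r)}\Bigr).$$
If $\Lambda=\infty$, take $X=1$ and $A=\eta$, and let $r,\eta\to0$. If $0<\Lambda<\infty$, take $\eta=1$ and $A$ large in terms of $r$, let $X\to\infty$, and then let $r\to0$.
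\end{proof}

The first part of the proposition gives our second theorem.

\begin{theorem}\label{thm:comp}
Let Assumptions \ref{as:demand} and \ref{as:speed} hold, and let $\Lambda=\infty$ in \eqref{eq:regime}. Then $P(\tau)\to c$ in probability.
\end{theorem}

\section{$0<\Lambda<\infty$}

In this case, $k=\beta^{-1/2+o(1)}$ and $\delta\sim\Lambda k^2$. In this section, constants may depend on the chosen test functions and compact sets, but the constants written $C$ do not depend on the parameters $L$ and $R$. By Lemma \ref{lem:contact}, contacts with $p_1$ in a given compact subset of $(c,\bar p)$ have frequency at most $Ck$. Statements about a third firm are to be ignored if $n=2$.

\subsection{The gaps between prices}

Put $a_j=(u_j-u_1)/k\in[0,\infty]$. By Proposition \ref{prop:upper}, the laws of $(u_1,a_2,\dots,a_n)$ at time $\tau$ are tight. We pass to any subsequence along which they converge to a probability measure $\nu$. Proposition \ref{prop:lower} with $X\to0$ and Lemma \ref{lem:ties} give
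\begin{equation}\label{eq:noatom}
\nu(u_1=0)=\nu(a_2=0)=0.
\end{equation}

In a free state, $u_1'=u_1+k\xi_1+o(k)$ and $u_j'=u_j+o(k)$ for $j\ge2$, uniformly. Contacts have frequency $o(1)$, by tightness and Lemma \ref{lem:ties}. Consequently, $\nu$ is invariant for the following Markov chain $Q$, whose transition is continuous in the state: keep $u_1$, replace $a_1=0$ by a fresh speed $\xi$, sort the $a_j$, and subtract the smallest from all of them.

If $Q$ almost surely reaches a $\nu$-null set from every point of some set, then by invariance that set is also $\nu$-null. Two equal finite entries stay equal until they become the smallest, which happens almost surely and gives $a_2=0$. Hence
\begin{equation}\label{eq:notie}
\nu(a_i=a_j<\infty)=0\qquad(i\ne j).
\end{equation}

\begin{lemma}\label{lem:triple}
For every compact $K\subset(c,\bar p)$ and every $R>0$, contacts with $p_1\in K$ and $p_3-p_1\le R\delta$ have frequency $o(k)$.
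\end{lemma}

\begin{proof}
Fix a Lipschitz $\theta:I\to[0,1]$ that equals $1$ on $K$ and has compact support in $(c,\bar p)$. Take $r_0=R\delta$ in \eqref{eq:chi}, and let $V$ be the sum over all triples of the terms $W$ of Lemma \ref{lem:bump}. For fixed $L$, we have $r_1=O(k^2)$. So every triple with $\theta(\ell)=0$ has $\E W'=o(k)$.

In a free state with $\theta(p_1)>0$, a triple $\{1,i,j\}$ has $\E W'=O(r_1/k)=O(k)$. Moreover, $W'=0$ unless $a_j\le2b$ and $|a_i-a_j|=O(k)$. By \eqref{eq:notie}, such states have frequency $o(1)$. So free states contribute at most $o(k)$ to $\av{\Delta V}$.

Contacts in which $\theta$ is positive at some active firm have frequency at most $Ck$. In them, each term increases by at most $C/L+o(k)$ in expectation. In the contacts specified in the lemma, the triple $\{1,2,3\}$ has $W=1$, and $\E W'=O(k)$ by Lemmas \ref{lem:move} and \ref{lem:bump}. By \eqref{eq:drift}, their frequency is at most $Ck/L+o(k)$. Since $L$ is arbitrary, the lemma follows.
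\end{proof}

Let $\mathcal H$ be the set of nondecreasing $C^1$ functions $h$ on $[0,\infty)$ such that $h(0)=0$ and $h'$ has compact support in $(0,\infty)$. Put $S(a)=\Pr(\xi>a)$, which is a probability density on $[0,\infty)$ since $\E\xi=1$. The next result explains why the number of firms does not matter: price wars bring down only two firms, so the others are left behind at higher prices.

\begin{proposition}\label{prop:gap}
We have $\nu(a_3<\infty)=0$. Let $\mu$ and $\mu_\infty$ be the $u_1$-marginals of the restrictions of $\nu$ to $\{a_2<\infty\}$ and $\{a_2=\infty\}$, respectively. On $\{a_2<\infty\}$, the distribution of $(u_1,a_2)$ is $\mu(du)\,S(a)\,da$.
\end{proposition}

\begin{proof}
For $h\in\mathcal H$, let $V=\sum_{j\ge3}h(u_j)$ be the sum over the $n-2$ highest prices. Then $V(p')\ge\sum_{j\ge3}h(u_j')$. Up to $o(k)$, therefore, $V$ decreases only if some active firm $j\ge3$ lowers $h(u_j)$. This is impossible when $u_1$ is close enough to $0$. It has frequency $o(k)$ when $u_1$ lies in a compact subset of $(0,\infty)$, by Lemma \ref{lem:triple}. It has frequency at most $Ck/Y$ when $u_1>Y$ and $Y$ is large, by Lemma \ref{lem:basic}(c). Hence $\av{(\Delta V)_-}=o(k)$, and \eqref{eq:drift} gives $\av{(\Delta V)_+}=o(k)$.

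In a free state, $\Delta V=kh'(u_1)(\xi_1-a_3)_++o(k)$. So $\int h'(u_1)\,\E(\xi-a_3)_+\,d\nu=0$ for all $h\in\mathcal H$, and \eqref{eq:noatom} yields $\nu(a_3<b)=0$. As long as $b\le a_3<\infty$, each step of $Q$ reduces the nonnegative number $2a_3-a_2$ by $\xi$. Thus $Q$ reaches $\{a_3<b\}$ almost surely, and $\nu(a_3<\infty)=0$.

On $\{a_2<\infty,\,a_3=\infty\}$, the chain is the reflected random walk $a_2\mapsto|\xi-a_2|$. Its invariant density $S$ is classical (Feller \cite[Chapter VI]{Feller}). Indeed, for $y\ge0$,
$$\int_0^\infty S(a)\bigl(f(a+y)+f(a-y)\bigr)da=-\int_0^\infty\frac{d}{da}\bigl(S(a)S(a+y)\bigr)da=S(y).$$
The walk enters $[0,b]$ and stays there. From any point of $[0,b]$, its transition density is at least $\min_{[0,b]}f$ on $[0,b/2]$. By Doeblin's condition, the invariant probability is unique. We apply this to the restriction of $\nu$ to each Borel set of values of $u_1$.
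\end{proof}

\subsection{The limit distribution}

In integrals with respect to $\mu$, the letter $p$ denotes the price corresponding to $u$. We now compute the exact rate of contacts.

\begin{lemma}\label{lem:rate}
Let $\theta\ge0$ be Lipschitz with compact support in $(c,\bar p)$, and let $\chi\ge0$ be Lipschitz on $[0,\infty)$ and zero on $[4,\infty)$. Then
$$\frac1k\av{\theta(p_1)\chi(z)}\to\Lambda\int_0^4\chi(\zeta)\,d\zeta\int\theta(p)\frac{p}{v(p)}\,d\mu.$$
\end{lemma}

\begin{proof}
Let $V=\sum_{i<j}W_{ij}$, where $W_{ij}=\theta(p_i\wedge p_j)\chi(|\log(p_i/p_j)|/\delta)$. Choose a compact interval $K\subset(c,\bar p)$ whose interior contains the support of $\theta$. Since $W_{ij}'\ne0$ requires $|Z_{ij}|\le C\delta$, inequality \eqref{eq:anti} gives
\begin{equation}\label{eq:W}
\E W_{ij}'\le C\delta/M_{ij}.
\end{equation}
If $p_1\notin K$, a pair with an active member has $W_{ij}=0$. Moreover, $W_{ij}'\ne0$ is possible only if $M_{ij}\ge\gamma$. So these states contribute $o(k)$ to $\av{\Delta V}$.

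Consider a free state with $p_1\in K$. Then $W_{1j}=0$ and $\E W_{1j}'=O(k)$, and $W_{1j}'=0$ if $a_j>2b$. Condition on $\xi_j$ and substitute $\zeta=\log(p_1'/p_j')/\delta$. For $|\zeta|\le4$, we have $\xi_1=a_j+o(1)$ and $d\xi_1=p_1'\delta\,d\zeta/(kg_1)$. Therefore
$$\frac1k\E W_{1j}'=2\Lambda\,\theta(p_1)\frac{p_1}{v(p_1)}f(a_j)\int_0^4\chi+o(1),$$
uniformly for $a_j$ bounded away from $0$ and $b$. By Proposition \ref{prop:gap}, these two values carry no mass under $\nu$, and only $j=2$ contributes in the limit. As $\int fS=1/2$, the contribution of free states to $\av{\Delta V}/k$ tends to the right side of the lemma.

Contacts with $p_1\in K$ have frequency at most $Ck$. Fix a large $R$. By Lemma \ref{lem:triple}, we may suppose that $p_3-p_1>R\delta$, at the cost of an error $o(k)$. Then only firms $1$ and $2$ are active. For $i\le2<j$, we have $W_{ij}=0$ and $M_{ij}\ge R\delta/2$, so $\E W_{ij}'\le C/R$ by \eqref{eq:W}. Furthermore, $W_{12}=\theta(p_1)\chi(z)$, and $\E W_{12}'=O(k)$ by Lemma \ref{lem:move}. So contacts contribute $-\av{\theta(p_1)\chi(z)}$, up to an error of at most $Ck/R+o(k)$. Now use \eqref{eq:drift} and let $R\to\infty$.
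\end{proof}

\begin{theorem}\label{thm:crit}
Let Assumptions \ref{as:demand} and \ref{as:speed} hold, and let $0<\Lambda<\infty$ in \eqref{eq:regime}. Then $P(\tau)$ converges in distribution to the probability measure $\mu_\Lambda$ on $(c,\bar p)$ whose density is proportional to
\begin{equation}\label{eq:density}
\frac1{\pi'(p)}\exp\Bigl(-\Lambda\int_c^p\frac{x\,dx}{\pi'(x)^2}\Bigr).
\end{equation}
In particular, the limit does not depend on $n$, on $f$, or on the initial prices.
\end{theorem}

\begin{proof}
Fix $h\in\mathcal H$. We apply \eqref{eq:drift} to $V_1=\sum_ih(u_i)$ and $V_2=h(\min_iu_i)$. In a free state,
$$\Delta V_1=kh'(u_1)\xi_1+o(k),\qquad\Delta V_2=kh'(u_1)\min\{\xi_1,a_2\}+o(k).$$
If $a$ has density $S$ and is independent of $\xi$, then $\E\min\{\xi,a\}=\int_0^\infty S(y)\int_y^\infty S(x)\,dx\,dy=1/2$. By Proposition \ref{prop:gap}, the contributions of free states to $\av{\Delta V_1}/k$ and $\av{\Delta V_2}/k$ tend to
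\begin{equation}\label{eq:free}
\int h'\,d\mu+\int h'\,d\mu_\infty\qquad\text{and}\qquad\frac12\int h'\,d\mu+\int h'\,d\mu_\infty.
\end{equation}

We turn to contacts. Suppose that $h=0$ on $[0,2\eta]$, and let $Y$ be large. Take $\theta\le1$ as in Lemma \ref{lem:rate}, with $\theta=1$ where $\eta\le u\le Y$. By Lemma \ref{lem:basic}, contacts weighted by $1-\theta(p_1)$ contribute at most $Ck/Y+o(k)$ in absolute value. Contacts with $\theta(p_1)>0$ have frequency $O(k)$, and by Lemma \ref{lem:triple} we may suppose that firm $3$ is inactive in them. Fix a small $\varepsilon>0$. There are three possibilities.
\begin{enumerate}
\item If $z\ge1/2+\varepsilon$, every price moves by $O(k\beta^{1/2-\varepsilon})=o(1)$. These contacts contribute $o(k)$.
\item Contacts with $|z-1/2|<\varepsilon$ have frequency at most $C_\theta\varepsilon k+o(k)$, by Lemma \ref{lem:rate}.
\item If $z\le1/2-\varepsilon$, then $kg_1$ and $kg_2$ are at most $-\gamma_\theta k\beta^{1/2+\varepsilon}\to-\infty$. So $p_1'=p_2'=c$ with probability $1-o(1)$. This gives $\E\Delta V_1=-2h(u_1)+o(1)$ and $\E\Delta V_2=-h(u_1)+o(1)$.
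\end{enumerate}
Apply Lemma \ref{lem:rate} to $\theta(p)h(u(p))$ and to Lipschitz upper and lower approximations of the indicator of $[0,1/2]$. Let $\varepsilon\to0$, and then let $Y\to\infty$ with $\theta$ increasing. By monotone convergence, the two expressions in \eqref{eq:free} equal $2J$ and $J$, respectively, where
$$J=\frac\Lambda2\int h(u)\frac{p}{v(p)}\,d\mu.$$
Comparing them, we get $\int h'\,d\mu_\infty=0$ for all $h\in\mathcal H$. By \eqref{eq:noatom}, $\mu_\infty=0$. Thus $\mu$ is the limit law of $u_1$, and
$$\int h'\,d\mu=\Lambda\int h(u)\frac{p}{v(p)}\,d\mu=\int_0^\infty h'(y)\psi(y)\,dy,\qquad\psi(y)\equiv\Lambda\int_{(y,\infty)}\frac{p}{v(p)}\,d\mu.$$
So $\mu$ has density $\psi$, and $d\psi/du=-\Lambda p\,\psi/v(p)$. Solving this equation and substituting $du=dp/v(p)$, we obtain \eqref{eq:density}. The limit is the same for every convergent subsequence, which completes the proof.
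\end{proof}

\begin{remark}
For the CES utility, \eqref{eq:density} is proportional to $p^2\exp(-\Lambda p^6/(6c^2))$. In the limit, the cube of the market price is a normal variable with mean $0$ and variance $3c^2/\Lambda$, conditioned to exceed $c^3$.
\end{remark}

\section{Influence of the Substitutability Degree}

We now translate the three theorems into statements about profits.

\begin{proposition}\label{prop:profit}
Under Assumptions \ref{as:demand} and \ref{as:speed} and \eqref{eq:regime}, the expected average joint profit $\av{\sum_i\Pi_i}$ tends to $\bar\pi$ if $\Lambda=0$, to $\int\pi\,d\mu_\Lambda$ if $0<\Lambda<\infty$, and to $0$ if $\Lambda=\infty$. This limit is continuous and strictly decreasing in $\Lambda\in[0,\infty]$.
\end{proposition}

\begin{proof}
Since $pv(p)$ is bounded and $s_j\le(p_1/p_j)^\beta$,
$$0\le\sum_j\Pi_j-\pi(p_1)\le C\sum_j(p_1/p_j)^\beta\log(p_j/p_1)\le C/\beta.$$
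As $\pi$ is bounded and continuous, the limits follow from Theorems \ref{thm:mon}--\ref{thm:crit}. The derivative of $\int\pi\,d\mu_\Lambda$ in $\Lambda$ is minus the covariance under $\mu_\Lambda$ of the strictly increasing functions $\pi(p)$ and $\int_c^px\,v(x)^{-2}dx$, so it is negative. Finally, $\mu_\Lambda$ concentrates at $c$ as $\Lambda\to\infty$. It concentrates at $\bar p$ as $\Lambda\to0$, because $\int_Idp/v(p)=\infty$.
\end{proof}

To see the effect of substitutability, let $k\to0$ and $\beta=\lambda k^{-2}\log(1/k)$ with a constant $\lambda>0$. Then $\Lambda=2/\lambda$. As $\lambda$ grows and the goods become closer substitutes, the limit profit rises through every level between zero and the monopoly profit. On this scale, the effect is opposite to the comparative statics of the equilibrium obtained in \cite{LiLi}.

The threshold should also be compared with that of local stability. For the CES duopoly with a constant common speed $k$, we have $p^*=c(2+\beta)/\beta$. Differentiating \eqref{eq:g}, one finds that the Jacobian at the equilibrium has the eigenvalues
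$$1-\frac{k\beta}{4p^{*2}}\qquad\text{and}\qquad1-\frac{k\beta(2+3\beta)}{4(2+\beta)p^{*2}}.$$
So stability is lost at $k=8c^2(2+\beta)^3/(\beta^3(2+3\beta))$, in agreement with \cite{LiLi} for $\beta=1$ and $\beta=1/2$. This speed is of order $1/\beta$. In contrast, the market price under \eqref{eq:map} stays at the marginal cost in the limit until $k$ reaches the much larger order $\sqrt{\log\beta/\beta}$. Hence the local stability boundary does not locate the transition to high prices.

\section{Concluding Remarks}

In this paper, we determined the limit of the long-run market price under gradient adjustment with random speeds and a floor at the marginal cost, as products become perfect substitutes. Slow firms reproduce the Bertrand outcome, fast firms charge the monopoly price, and the transition occurs at speeds of order $\sqrt{\log\beta/\beta}$. At the transition, prices rise gradually and collapse abruptly, which is the reverse of the Edgeworth cycles of Maskin and Tirole \cite{Maskin}. The price wars suggested in \cite{LiLi} do occur in our model. At a fixed speed, however, they become too rare to hold prices down.

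Our proofs use the floor, the equality of costs, and the randomness of the speeds. The limits are the same for every admissible density $f$, however small its variance, but we do not claim that the convergence is uniform in $f$ or in $n$. The case of exactly constant speeds and the case of unequal costs are not covered here.

\begin{thebibliography}{99}

\bibitem{Ahmed} E.~Ahmed, A.~A. Elsadany, and T.~Puu. On Bertrand duopoly game with differentiated goods. \emph{Applied Mathematics and Computation}, 251:169--179, 2015.

\bibitem{Ahunbay} M.~\c{S}. Ahunbay and M.~Bichler. Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. arXiv:2502.20466, 2025.

\bibitem{AG} G.~Ashkenazi-Golan, E.~Plumb, C.~Possnig, and Y.~Zhang. Delegate pricing to algorithms: When slow and steady wins the race. arXiv:2610.11675, 2026.

\bibitem{Bertrand} J.~Bertrand. Th\'eorie math\'ematique de la richesse sociale. \emph{Journal des Savants}, pages 499--508, 1883.

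\bibitem{Bichler} M.~Bichler, J.~Durmann, and M.~Oberlechner. Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707, 2024.

\bibitem{Calvano} E.~Calvano, G.~Calzolari, V.~Denicol\`o, and S.~Pastorello. Artificial intelligence, algorithmic pricing, and collusion. \emph{American Economic Review}, 110(10):3267--3297, 2020.

\bibitem{Cheung} Y.~K. Cheung, S.~Leonardos, and G.~Piliouras. Learning in markets: Greed leads to chaos but following the price is right. arXiv:2103.08529, 2021.

\bibitem{Diamond} P.~A. Diamond. A model of price adjustment. \emph{Journal of Economic Theory}, 3(2):156--168, 1971.

\bibitem{Fanti} L.~Fanti and L.~Gori. The dynamics of a Bertrand duopoly with differentiated products and bounded rational firms revisited. MPRA Paper 33268, 2011.

\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~II. Wiley, 2nd edition, 1971.

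\bibitem{LiLi} X.~Li and B.~Li. A Bertrand duopoly game with differentiated products reconsidered. arXiv:2301.01007, 2023.

\bibitem{Maiti} A.~Maiti, J.~Liu, K.~Jamieson, and L.~J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.

\bibitem{Maskin} E.~Maskin and J.~Tirole. A theory of dynamic oligopoly, II: Price competition, kinked demand curves, and Edgeworth cycles. \emph{Econometrica}, 56(3):571--599, 1988.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{Nadav} U.~Nadav and G.~Piliouras. No regret learning in oligopolies: Cournot vs.\ Bertrand. In \emph{Algorithmic Game Theory (SAGT 2010)}, pages 300--311. Springer, 2010.

\bibitem{Nisan} N.~Nisan and E.~Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

\bibitem{Nonaka} Y.~Nonaka. Complexity yields benefits: An example of a heterogeneous duopoly market. Discussion Paper 51, Chuo University, 2003.

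\bibitem{Zhang} J.~Zhang, Q.~Da, and Y.~Wang. The dynamics of Bertrand model with bounded rationality. \emph{Chaos, Solitons and Fractals}, 39:2048--2055, 2009.

\end{thebibliography}

\end{document}
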